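# The Capacity of Symmetric PIR with Message-Specific Randomness on Arbitrary Graphs and Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meel and Ulukus formulated symmetric private information retrieval (SPIR) on graph-replicated storage with message-specific common randomness, where an undesired message must stay hidden even if all other messages and their randomness are disclosed. They showed that the capacity is $1/N$ for paths and regular graphs on $N$ vertices. We prove that, in their model, it is $1/N$ for every graph with at least two edges and no isolated vertex. More generally, for two or more messages, any storage hypergraph and any collusion pattern, we determine the whole region of per-server download costs and per-message randomness sizes. The capacity is given by a linear program, and a trade-off between rate and randomness appears with three copies per message. For fully replicated randomness, with the standard database privacy constraint and non-colluding servers, we also settle the capacity of paths and cycles on $N\ge3$ vertices. It is $2/(N+1)$ and $2(N-1)/N^2$, respectively.

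## I. Introduction

Private information retrieval (PIR) [1] lets a user fetch one of $K$ messages from $N$ servers while hiding its index. Sun and Jafar [2] found its capacity under full replication. Symmetric PIR (SPIR) [3] also hides the other messages from the user, by means of randomness shared among the servers. Under full replication, its capacity is known without collusion [4] and for arbitrary collusion patterns [5], and it is closely related to secret sharing [6].

If each message is held by only some servers, the storage is described by a graph or a hypergraph. PIR on such systems was studied in [7]–[10]. Its capacity in the limit of many messages per hyperedge was bounded by Jia and Jafar [11], and the bound was achieved by Jia and Jia [12].

Meel and Ulukus [13] initiated the study of SPIR on graphs, with randomness replicated together with the messages. They achieved rate $1/N$ on all graphs and proved it optimal for paths and regular graphs. Their later work [14], [15] treats multigraphs and fully replicated randomness. It leaves the first model open for general graphs. In the second model, it leaves a gap for every cycle and for every path with more than three vertices.

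In this work, we solve the problem of [13] for all graphs. We then remove the restrictions to two copies per message and to non-colluding servers, and characterize all achievable download and randomness costs. The converse shows that, once everything unrelated to the desired message is fixed, the answers form a secret sharing of that message. The scheme realizes the $K$ resulting secret sharings simultaneously, with one decoding matrix. Finally, we close the gaps of [14], [15] for paths and cycles.

## II. System Model

There are $K\ge2$ independent messages $\mathcal W=\{W_1,\dots,W_K\}$, each uniform on $\mathbb F_q^L$. The field is fixed, $L$ is chosen by the scheme, and entropies are in $q$-ary units. Message $W_k$ is stored on a nonempty set $E_k\subseteq[N]$ of servers, and every server stores some message. We call $G=(E_1,\dots,E_K)$ the storage hypergraph; repeated sets are allowed. A collusion pattern is a family $\mathcal T$ of subsets of $[N]$ whose union is $[N]$. Non-colluding servers correspond to the family of singletons.

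The servers in $E_k$, and only these, hold the message-specific randomness $R_k$. Let $\mathcal R=\{R_1,\dots,R_K\}$, and let $\mathcal Q$ be the user's private randomness. The variables $W_1,\dots,W_K,R_1,\dots,R_K,\mathcal Q$ are mutually independent. A subscript $\bar k$ stands for all indices other than $k$.

When the desired index is $\theta=k$, server $n$ receives a query $Q_n^{[k]}$, which is a function of $\mathcal Q$. It returns an answer $A_n^{[k]}$, which is a function of the query and of its storage $S_n$ (messages and randomness). An SPIR scheme satisfies three conditions for every $k$. *User privacy* requires
$$(Q_T^{[k]},A_T^{[k]},S_T)\sim(Q_T^{[1]},A_T^{[1]},S_T),\qquad T\in\mathcal T. \tag{1}$$
*Reliability* requires
$$H(W_k\mid A_{1:N}^{[k]},\mathcal Q)=0. \tag{2}$$
*Database privacy*, as defined in [13], requires that for all $\mathcal J\subseteq[K]\setminus\{k\}$,
$$I\big(W_{\mathcal J};A^{[k]}_{1:N},\,\mathcal R\setminus R_{\mathcal J},\,\mathcal W\setminus\{W_k,W_{\mathcal J}\},\,\mathcal Q\big)=0. \tag{3}$$
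The model of [13] is the case of a connected simple graph, non-colluding servers and identically distributed $R_k$.

*Capacity.* The rate of a scheme is $L/\sum_nH(A_n^{[k]})$, which does not depend on $k$ by (1). Its supremum is the capacity $\mathscr C(G,\mathcal T)$. We omit $\mathcal T$ for non-colluding servers.

*Cost region.* The cost region is the closure of the set of vectors $(d_1,\dots,d_N,\rho_1,\dots,\rho_K)$ for which some scheme has $H(A_n^{[k]})\le d_nL$ and $H(R_k)\le\rho_kL$ for all $n,k$. The capacity at randomness ratio $\rho$, denoted $\mathscr C_\rho(G,\mathcal T)$, is the largest value of $1/\sum_nd_n$ in this region subject to $\rho_1=\dots=\rho_K=\rho$.

*Fully replicated randomness.* In this variant [14], [15], the servers do not collude and all hold one variable $\mathcal R$, independent of $(\mathcal W,\mathcal Q)$. Condition (3) is replaced by the standard condition
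$$I(W_{\bar k};A_{1:N}^{[k]}\mid\mathcal Q)=0. \tag{4}$$
We write $\mathscr C_{\rm FR}(G)$ for the capacity, and $\rho^*_{\rm total}(G)$ for the infimum of $H(\mathcal R)/L$ over all schemes.

For a vector $x$ indexed by servers, we write $x(S)=\sum_{n\in S}x_n$.

## III. Main Results

Theorems 1–3 concern message-specific randomness, i.e., conditions (1)–(3).

**Theorem 1.** *Let $G$ be a graph or loopless multigraph with $N$ vertices, at least two edges and no isolated vertex. Every SPIR scheme satisfies $H(A_n^{[k]})\ge L$ and $H(R_k)\ge L$ for all $n$ and $k$, and one scheme meets all these bounds with equality. Hence*
$$\mathscr C(G)=\frac1N .$$

**Remark 1.** The scheme and the randomness bound are due to [13], [15]. The new part is the download bound for each individual server. The converses in [13], [15] also use the claim that a server's answer determines $R_k$, given its query and the rest of its storage. This claim fails if $R_k$ contains an unused symbol, and our proofs do not need it.

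**Remark 2.** On paths and regular graphs, database privacy costs at most a factor of two in capacity [13]. This does not extend to all graphs. The PIR capacity of a star is $\Theta(1/\sqrt N)$ [9], so by Theorem 1 the loss on stars is a factor of $\Theta(\sqrt N)$.

Theorem 1 is a special case of our main result.

**Theorem 2.** *For any storage hypergraph $G$ with $K\ge2$ and any collusion pattern $\mathcal T$, the vector $(d_1,\dots,d_N,\rho_1,\dots,\rho_K)$ lies in the cost region if and only if, for every $k$, there is $x_k=(x_{k,n})_{n\in E_k}$ with*
$$0\le x_{k,n}\le d_n,\qquad n\in E_k, \tag{5}$$
$$x_k(E_k\setminus T)\ge1,\qquad T\in\mathcal T, \tag{6}$$
$$x_k(E_k)\le1+\rho_k. \tag{7}$$
*In particular, SPIR is feasible if and only if no $E_k$ is contained in a member of $\mathcal T$. In that case $\mathscr C(G,\mathcal T)=1/\tau$, where*
$$\tau=\min\Big\{\sum_{n=1}^Nd_n:\ d\ge0,\ \ d(E_k\setminus T)\ge1\ \text{ for all }k\in[K],\ T\in\mathcal T\Big\}, \tag{8}$$
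*and a linear scheme with finite $L$ attains the capacity.*

**Remark 3.** Under full replication, $1/\tau$ equals the SPIR capacity found in [5]. When $\mathcal T$ consists of all sets of a given size, (8) is the program of [11], [12] for the PIR capacity with infinitely many messages on each hyperedge. The agreement between SPIR and asymptotic PIR, noticed for even paths in [13], therefore holds for every storage pattern under such collusion. The bound of [11] does not imply our converse, which holds even with one message per hyperedge.

For uniform replication, we obtain closed forms.

**Theorem 3.** *Suppose that $|E_k|=r$ for all $k$, and that any $t$ servers may collude, where $1\le t<r$.*

*(a) Every scheme has $H(R_k)\ge\frac{t}{r-t}L$. At $\rho=\frac t{r-t}$, we have $\mathscr C_\rho(G,\mathcal T)=\frac{r-t}N$ for every such $G$.*

*(b) For $\rho\ge t$, we have $\mathscr C_\rho(G,\mathcal T)=\mathscr C(G,\mathcal T)$.*

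*(c) If $r=t+1$, or if all servers store equally many messages, then $\mathscr C(G,\mathcal T)=\frac{r-t}N$.*

*(d) If $r=3$ and $t=1$, then $\tau$ is the fractional vertex cover number of the graph that joins two servers when they share a message, and*
$$\frac1{\mathscr C_\rho(G)}=(1-\rho)N+(2\rho-1)\tau,\qquad \tfrac12\le\rho\le1 .$$

**Remark 4.** In [4], [5], [13], the least randomness that makes SPIR feasible already achieves capacity. This fails for hypergraphs. In Example 2, doubling the randomness raises the optimal rate from $2/N$ to $1/2$.

Our last result concerns the path $\mathbb P_N$ and the cycle $\mathbb C_N$.

**Theorem 4.** *With fully replicated randomness and $N\ge3$,*
$$\mathscr C_{\rm FR}(\mathbb P_N)=\frac2{N+1},\qquad \mathscr C_{\rm FR}(\mathbb C_N)=\frac{2(N-1)}{N^2}.$$
*For both graphs, $\rho^*_{\rm total}=1/\mathscr C_{\rm FR}-1$, and one scheme attains both optima.*

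**Remark 5.** The bounds of [14], [15] are
$$\frac2{N+\frac N{N-1}}\le\mathscr C_{\rm FR}(\mathbb P_N)\le\frac2{N+\frac2{N-1}},\qquad \frac2{N+1+\frac N{N-1}}\le\mathscr C_{\rm FR}(\mathbb C_N)\le\frac{2(N-1)}{N^2},$$
together with the exact solution for $\mathbb P_3$. For paths with $N\ge4$, Theorem 4 improves both sides. For cycles, it shows that their converse bounds on rate and randomness are tight. We do not determine $\mathscr C_{\rm FR}$ for other graphs.

## IV. Achievability Proof of Theorem 2

The scheme extends the zero-sum queries and pads of [7], [13]. The use of dual Reed–Solomon structure follows [11]. Giving a server several coordinates, in proportion to a solution of a linear program, follows [5], [12], [16].

Suppose (5)–(7) hold. Fix a positive integer $B$, and put $D_n=\lceil Bd_n\rceil$ and $D=\sum_nD_n$. Partition $[D]$ into blocks $I_1,\dots,I_N$ with $|I_n|=D_n$, and write $I_T=\bigcup_{n\in T}I_n$. By (5), for each $k$ we can choose $J_k\subseteq I_{E_k}$ with $|J_k\cap I_n|=\lceil Bx_{k,n}\rceil$ for $n\in E_k$. By (6),
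$$|J_k\setminus I_T|\ge B,\qquad T\in\mathcal T. \tag{9}$$

Let $\mathbb F=\mathbb F_{q^s}$ with $q^s\ge D$. Take $L=sB$ and view each message as a column vector in $\mathbb F^B$. Let $\Phi$ be a $B\times D$ Vandermonde matrix with distinct nodes, so that any $B$ of its columns span $\mathbb F^B$. Define
$$\mathcal C_k=\{z\in\mathbb F^D:\ \Phi z=0,\ \ z_j=0\text{ for }j\notin J_k\}.$$
This space has dimension $|J_k|-B$. Let $R_k$ be uniform on $\mathcal C_k$. Fix a $D\times B$ matrix $P_k$ with $\Phi P_k=\mathrm{Id}$ whose rows outside $J_k$ are zero.

The user draws independent $D\times B$ matrices $H_1,\dots,H_K$, where the columns of $H_\ell$ are independent and uniform on $\mathcal C_\ell$. For $\theta=k$, set
$$M_k=H_k+P_k,\qquad M_\ell=H_\ell\quad(\ell\ne k).$$
Server $n$ receives the rows $I_n$ of $M_\ell$ for every message $W_\ell$ that it stores. It returns the coordinates $I_n$ of
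$$A=\sum_{\ell=1}^KY_\ell,\qquad Y_\ell=M_\ell W_\ell+R_\ell .$$
It can compute them because $Y_\ell$ vanishes on $I_n$ unless $n\in E_\ell$.

*Reliability.* Since $\Phi H_\ell=0$ and $\Phi R_\ell=0$ for all $\ell$, we have $\Phi A=\Phi P_kW_k=W_k$.

*User privacy.* Fix $T\in\mathcal T$. By (9), there is a matrix $P_{k,T}$ with $\Phi P_{k,T}=\mathrm{Id}$ whose rows outside $J_k\setminus I_T$ are zero. The columns of $P_k-P_{k,T}$ lie in $\mathcal C_k$, so $H_k+P_k$ has the same distribution as $H_k+P_{k,T}$. The latter matrix agrees with $H_k$ on the rows $I_T$. Thus, for every $k$, the queries to $T$ are distributed as the corresponding rows of $H_1,\dots,H_K$. The queries are independent of the storage and the answer functions are fixed, so (1) holds.

*Database privacy.* Let $\mathcal J\subseteq[K]\setminus\{k\}$. For $\ell\in\mathcal J$, the vector $M_\ell W_\ell$ lies in $\mathcal C_\ell$. Hence, given $(\mathcal W,\mathcal R\setminus R_{\mathcal J},\mathcal Q)$, the tuple $Y_{\mathcal J}$ is uniform on $\prod_{\ell\in\mathcal J}\mathcal C_\ell$. It follows that $W_{\mathcal J}$ is independent of
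$$(Y_{\mathcal J},\ \mathcal W\setminus W_{\mathcal J},\ \mathcal R\setminus R_{\mathcal J},\ \mathcal Q).$$
This tuple determines $A$, which proves (3).

*Costs.* Using (7),
$$\frac{H(A_n^{[k]})}L\le\frac{D_n}B\le d_n+\frac1B,\qquad \frac{H(R_k)}L=\frac{|J_k|-B}B\le\rho_k+\frac NB .$$
Letting $B\to\infty$ shows that the given vector lies in the cost region. If $d$ and the $x_k$ are rational, we take $B$ to be a common denominator, and the terms $1/B$ and $N/B$ disappear. ∎

**Example 1.** On a graph, take $B=1$ and $d_n=x_{k,n}=1$. Then $\Phi=(1,\dots,1)$, no field extension is needed, and $\mathcal C_k$ is spanned by the signed incidence vector of edge $k$. This is the scheme of [13].

**Example 2.** Let $E_k=\{1,2,k+2\}$ and $N=K+2$, without collusion. Write $W_k=(a_k,b_k)^\top$, let $R_k$ be one uniform symbol, and put $y_k=h_k^\top W_k+R_k$, where the user draws the $h_k$ independently and uniformly from $\mathbb F_q^2$. The answers
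$$A_1=a_\theta+\sum_ky_k,\qquad A_2=b_\theta+\sum_ky_k,\qquad A_{k+2}=-y_k$$
give rate $2/N$ with $\rho=1/2$. With $\rho=1$, we may instead take $d=(1,1,0,\dots,0)$, which gives rate $1/2$. The constraints $d_1+d_3\ge1$ and $d_2+d_4\ge1$ show that $\tau=2$. By Theorem 3(d), the full trade-off is
$$\mathscr C_\rho(G)=\frac1{2+(K-2)(1-\rho)},\qquad\tfrac12\le\rho\le1 .$$

## V. Converse of Theorem 2 and Proofs of Theorems 1 and 3

The first lemma is the version for colluding sets of [13, Lemmas 1 and 2], which go back to [4]. It holds in both randomness models.

**Lemma 1.** *For $T\in\mathcal T$ and any function $V$ of $(\mathcal W,\mathcal R)$, the entropy $H(A_T^{[k]}\mid V,\mathcal Q)$ does not depend on $k$.*

**Proof:** The variable $\mathcal Q$ is independent of $(\mathcal W,\mathcal R)$ and determines $Q_T^{[k]}$, and $A_T^{[k]}$ is a function of $(Q_T^{[k]},\mathcal W,\mathcal R)$. So $\mathcal Q$ is independent of $(A_T^{[k]},V)$ given $Q_T^{[k]}$, and
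$$H(A_T^{[k]}\mid V,\mathcal Q)=H(A_T^{[k]}\mid V,Q_T^{[k]}).$$
The messages and randomness not stored in $T$ are independent of $(Q_T^{[k]},A_T^{[k]},S_T)$. By (1), the joint distribution of $(Q_T^{[k]},A_T^{[k]},\mathcal W,\mathcal R)$ therefore does not depend on $k$. ∎

Put $Z_k=(W_{\bar k},R_{\bar k},\mathcal Q)$. The next lemma says that the answers of a colluding set reveal nothing about the *desired* message, even given $Z_k$. For a single server, this step occurs in the proof of [13, Theorem 2].

**Lemma 2.** *Under (1)–(3), $I(W_k;A_T^{[k]}\mid Z_k)=0$ for all $k$ and all $T\in\mathcal T$.*

**Proof:** Choose $k'\ne k$. Condition (3), with desired index $k'$ and $\mathcal J=\{k\}$, says that $W_k$ is independent of
$$(A_{1:N}^{[k']},\ R_{\bar k},\ \mathcal W\setminus\{W_k,W_{k'}\},\ \mathcal Q).$$
By (2), this tuple determines $W_{k'}$, and hence $Z_k$. Therefore
$$H(A_T^{[k']}\mid Z_k)=H(A_T^{[k']}\mid Z_k,W_k).$$
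By Lemma 1, we may replace $k'$ by $k$ on both sides. ∎

### A. Converse of Theorem 2

Consider a scheme with $H(A_n^{[k]})\le d_nL$ and $H(R_k)\le\rho_kL$. Fix $k$, and abbreviate $A_n=A_n^{[k]}$. Given $Z_k$, the answers are shares of the secret $W_k$. We combine the classical share-size argument [17] with the chain-rule vector of their entropy polymatroid [18]. Define
$$x_{k,n}=\frac1LH(A_n\mid A_{1:n-1},Z_k).$$
This is zero for $n\notin E_k$, because $A_n$ is then a function of $Z_k$. Since conditioning reduces entropy, (5) holds.

Given $Z_k$, all answers are functions of $(W_k,R_k)$. By the chain rule,
$$L\,x_k(E_k)=H(A_{1:N}\mid Z_k)\le L+H(R_k),$$
which gives (7). Finally, for $T\in\mathcal T$,
$$
\begin{aligned}
L&=H(W_k\mid A_T,Z_k)\\
&=I(W_k;A_{[N]\setminus T}\mid A_T,Z_k)\\
&\le\sum_{n\notin T}H(A_n\mid A_{1:n-1},A_T,Z_k)\\
&\le L\,x_k(E_k\setminus T).
\end{aligned}
$$
The first line uses Lemma 2 and the independence of $W_k$ and $Z_k$. The second uses (2). The third bounds the mutual information by $H(A_{[N]\setminus T}\mid A_T,Z_k)$ and applies the chain rule. The last drops $A_T$ from the conditioning. This proves (6).

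The set described by (5)–(7) is a projection of a polyhedron, so it is closed and convex. It therefore contains the cost region, and by Section IV it equals the cost region.

If some $E_k$ is contained in some $T\in\mathcal T$, then (6) cannot hold. Otherwise $d=(1,\dots,1)$ is feasible in (8). Conditions (5) and (6) imply the constraints of (8), so every rate is at most $1/\tau$. Conversely, take a rational optimal solution $d$ of (8), let $x_k$ be its restriction to $E_k$, and let $\rho_k=d(E_k)-1$. Section IV then gives a linear scheme of rate $1/\tau$. ∎

### B. Proof of Theorem 1

For $E_k=\{i,j\}$, condition (6) with $T=\{j\}$ and with $T=\{i\}$ gives $x_{k,i}\ge1$ and $x_{k,j}\ge1$. Every vertex lies on an edge, so (5) gives $d_n\ge1$ for all $n$, and (7) gives $\rho_k\ge1$ for all $k$. The scheme of Example 1 attains these values. ∎

### C. Proof of Theorem 3

Here (6) says that any $r-t$ entries of $x_k$ sum to at least $1$.

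(a) Averaging over the $(r-t)$-subsets of $E_k$ gives $x_k(E_k)\ge r/(r-t)$. By (7), $\rho_k\ge t/(r-t)$. If equality holds, every such subset has sum exactly $1$. Since $1\le r-t<r$, exchanging one element of a subset shows that all entries of $x_k$ are equal, and so they equal $1/(r-t)$. Thus $\rho=t/(r-t)$ forces $d_n\ge1/(r-t)$ for all $n$. The choice $d_n=x_{k,n}=1/(r-t)$ satisfies (5)–(7).

(b) Let $d$ be optimal in (8). Order its entries on $E_k$ as $d_{(1)}\le\dots\le d_{(r)}$, and let $\sigma\ge1$ be the sum of the first $r-t$. Put
$$x_{k,(i)}=\min\{d_{(i)},d_{(r-t)}\}/\sigma .$$
Then (5) holds. The smallest $r-t$ entries of $x_k$ sum to $1$, which gives (6). Each of the other $t$ entries is at most $1$, which gives (7) with $\rho_k=t$.

(c) If $r=t+1$, the constraints of (8) give $d_n\ge1$ for all $n$. If every server stores $\delta$ messages, then $\delta N=rK$, and the averaging in (a) gives
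$$\delta\sum_nd_n=\sum_kd(E_k)\ge\frac{rK}{r-t}.$$
In both cases $\tau\ge N/(r-t)$, and (a) gives equality.

(d) The constraints of (8) say that $d_i+d_j\ge1$ whenever distinct servers $i,j$ share a message. This identifies $\tau$. The case $\rho=1/2$ is covered by (a), so let $\rho>1/2$. For $E_k=\{n,i,j\}$,
$$2\le(x_{k,n}+x_{k,i})+(x_{k,n}+x_{k,j})\le d_n+1+\rho .$$
Thus $d_n\ge1-\rho$ for all $n$. The numbers $y_n=(d_n-1+\rho)/(2\rho-1)$ are then nonnegative, and $y_i+y_j\ge1$ whenever $d_i+d_j\ge1$. Hence $\sum_ny_n\ge\tau$, that is,
$$\sum_nd_n\ge(1-\rho)N+(2\rho-1)\tau .$$
By (a) and (b), total download $N/2$ is achievable at randomness ratio $1/2$, and total download $\tau$ at ratio $1$. Their convex combination with weights $2-2\rho$ and $2\rho-1$ lies in the cost region and meets the bound. ∎

## VI. Proof of Theorem 4

Message $W_\ell$ is stored on servers $\ell$ and $\ell+1$. For the path, $\ell\in[N-1]$. For the cycle, $\ell\in[N]$ and indices are taken modulo $N$.

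### A. Achievability

As in [14], [15], the user chooses how the randomness enters the answers of a PIR scheme. Their general conversion pads each message symbol separately. We instead pad with the whole kernel of the decoding matrix.

**Lemma 3.** *Consider a PIR scheme in which server $n$ returns $a_n\in\mathbb F_q^{D_n}$, and let $D=\sum_nD_n$. Suppose that $W_\theta=\Phi a$, where $a=(a_1,\dots,a_N)$ and the $L\times D$ matrix $\Phi$ is determined by $\theta$ and the user's randomness. Suppose also that $\Phi$ always has rank $L$ after the columns of any one server are deleted. Then there is an SPIR scheme with fully replicated randomness, the same answer lengths, and $H(\mathcal R)=D-L$.*

**Proof:** Let $\mathcal R$ be uniform on $\mathbb F_q^{D-L}$. The user draws a uniform invertible $(D-L)\times(D-L)$ matrix $U$, independently of everything else. Put $P=P^0U$, where the columns of $P^0$ form a basis of $\ker\Phi$. Server $n$ receives its PIR query and its block $P_n$ of rows of $P$, and returns $A_n=a_n+P_n\mathcal R$. Then $\Phi A=W_\theta$, which gives (2).

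By the rank assumption, every vector on the coordinates of server $n$ extends to a vector of $\ker\Phi$. So $P_n^0$ has rank $D_n$, and $P_n=P_n^0U$ is uniform among the $D_n\times(D-L)$ matrices of that rank. This holds for every value of $\theta$ and of the PIR queries. The new query to server $n$ thus has a distribution independent of $\theta$, which gives (1).

Given $(\mathcal W,\mathcal Q)$, the vector $A$ is uniform on $\{z:\Phi z=W_\theta\}$. This set depends only on $(W_\theta,\mathcal Q)$, which gives (4). ∎

To meet the rank condition, we let some servers append a *zero symbol*, i.e., the constant $0$, to their PIR answers. We are free to choose its column in $\Phi$. In both schemes below, the user first permutes the symbols of each message privately, uniformly and independently. We index the rows of $\Phi$ by the permuted symbols of $W_\theta$.

**Path graph.** We start from a telescoping PIR scheme of rate $2/N$, as in [10]. Let $L=2$, let $(w_\ell,w'_\ell)$ be the permuted symbols of $W_\ell$, and put $w_0=w_N=0$. For $\theta=k$, the answers are
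$$a_n=w_n-w_{n-1}\quad(n\ne k+1),\qquad a_{k+1}=w_{k+1}-w'_k .$$
Server 2 also returns a zero symbol $z$. Each server sees one independent uniform index per stored message, so the queries are private. The user decodes
$$w_k=z+\sum_{n\le k}a_n,\qquad w'_k=z-\sum_{n>k}a_n .$$

The column of $a_n$ is $(1,0)^\top$ for $n\le k$ and $(0,-1)^\top$ for $n>k$. The column of $z$ is $(1,1)^\top$. The two columns of server 2 have rank 2, and so do the columns of servers $1$ and $N$ together. As $N\ge3$, deleting one server leaves one of these two pairs intact. Lemma 3 gives rate $2/(N+1)$ with $H(\mathcal R)/L=(N+1)/2-1$.

**Cyclic graph.** We use a telescoping PIR scheme with the optimal rate $2/(N+1)$ of [8]. By rotation, it suffices to describe the case $\theta=N$, where $W_N=W_0$ is stored on servers $N$ and $1$. One *block* consists of the following $2N$ chains. In each chain, $w_\ell$ denotes a fresh symbol of $W_\ell$.

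- *Forward chain $j\in[N]$.* Each server $n<j$ returns $w_{n-1}-w_n$, and server $j$ returns $w_{j-1}$. The sum is $w_0$.
- *Backward chain $j\in[N]$.* Each server $n>j$ returns $w_{n-1}-w_n$, and server $j$ returns $-w_j$. The sum is $-w_N$.

Each chain yields one new symbol of the desired message. In one block, server $n$ returns $(N-n)+(n-1)=N-1$ differences, one symbol of $W_{n-1}$ and one negated symbol of $W_n$.

We use $N-1$ blocks, and every server appends one zero symbol. Thus
$$L=2N(N-1),\qquad D_n=(N-1)(N+1)+1=N^2 .$$
Each query lists the requested combinations by type, and no message symbol appears in it twice. By the private permutations, its distribution does not depend on $\theta$.

The rows of $\Phi$ correspond to the chains. The column of an answer symbol in a chain is, up to sign, the unit vector of that chain. The only chains confined to a single server are the $N-1$ copies of forward chain $1$ and the $N-1$ copies of backward chain $N$. Denote their unit vectors by $f_2,\dots,f_N$ and $b_1,\dots,b_{N-1}$, respectively, and set $f_1=b_N=0$. We give the zero symbol of server $n$ the column $f_n+b_n$.

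If a server other than $1$ or $N$ is deleted, all unit vectors remain among the columns, up to sign. If server $1$ is deleted, only $f_2,\dots,f_N$ are lost, and they are recovered as $(f_n+b_n)-b_n$ for $n\ge2$. If server $N$ is deleted, only $b_1,\dots,b_{N-1}$ are lost, and they are recovered in the same way. Lemma 3 gives rate $L/N^3=2(N-1)/N^2$ with $H(\mathcal R)/L=\frac{N^2}{2(N-1)}-1$.

### B. Converse

We sharpen the chain-rule argument of [14] for paths. The bound for cycles is from [14], [15], and we include it for completeness. In this subsection, all entropies and mutual informations are conditioned on $\mathcal Q$. Define
$$h_n=H(A_n),\qquad u_\ell=H(A_\ell\mid W_{\bar\ell},\mathcal R),\qquad v_\ell=H(A_{\ell+1}\mid W_{\bar\ell},\mathcal R).$$
By Lemma 1, these do not depend on the desired index. Given $(W_{\bar\ell},\mathcal R)$, only the answers of servers $\ell$ and $\ell+1$ are undetermined. So (2), with desired index $\ell$, gives
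$$u_\ell+v_\ell\ge L. \tag{10}$$
Condition (4) for a desired index $k'\ne k$, together with Lemma 1, gives
$$H(A_n^{[k]}\mid W_k)=h_n. \tag{11}$$

Let $\Gamma=\max_kH(A_{1:N}^{[k]})$. Then $\Gamma\le\sum_nh_n$, so the rate is at most $L/\Gamma$. By (4), $I(\mathcal W;A^{[k]}_{1:N})\le L$. Also, $H(A^{[k]}_{1:N}\mid\mathcal W)\le H(\mathcal R)$. Hence $H(\mathcal R)\ge\Gamma-L$, and it remains to bound $\Gamma$ from below.

Take $k=1$ for the path and $k=N$ for the cycle. By (2) and the chain rule,
$$H(A^{[k]}_{1:N})=L+\sum_{n=1}^NH(A_n^{[k]}\mid A^{[k]}_{1:n-1},W_k).$$
The first term of the sum is $h_1$, by (11). For $2\le n\le N-1$, the variables $A^{[k]}_{1:n-1}$ and $W_k$ are functions of $(W_{\bar n},\mathcal R,\mathcal Q)$, so the $n$-th term is at least $u_n$. The same argument applies in the reverse order of servers, with $k=N-1$ for the path and $k=N$ for the cycle. We obtain
$$\Gamma\ge L+h_1+\sum_{\ell=2}^{N-1}u_\ell,\qquad \Gamma\ge L+h_N+\sum_{\ell=1}^{N-2}v_\ell. \tag{12}$$

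**Path graph.** We have $h_1\ge u_1$ and $h_N\ge v_{N-1}$. Adding the two inequalities in (12) and using (10) gives
$$2\Gamma\ge2L+\sum_{\ell=1}^{N-1}(u_\ell+v_\ell)\ge(N+1)L .$$

**Cyclic graph.** Add the two inequalities in (12) over all $N$ rotations of the labels. Each $h_n$ occurs twice, and each $u_\ell$ and $v_\ell$ occurs $N-2$ times. By (10),
$$2N\Gamma\ge2NL+2\sum_nh_n+(N-2)NL\ge N^2L+2\Gamma .$$
Hence $\Gamma\ge\frac{N^2}{2(N-1)}L$.

In both cases, the resulting bounds on the rate and on $H(\mathcal R)/L$ match the schemes of Section VI-A. ∎
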